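\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sym}{sym}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Exact Analysis and Optimal Tuning of Primal-Dual Optimization Algorithms: A Lossless Interpolation Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear matrix inequalities (LMIs) can bound the convergence rate of primal-dual gradient algorithms for linearly constrained problems, but the available tests are only sufficient. For the family of algorithms studied by Van Scoy, Simpson-Porco, and Lessard, we give a test that is necessary and sufficient when both the objective and the constraint matrix are uncertain. An LMI of finite size certifies the worst-case rate itself, and a single finite-dimensional problem attains that rate. We also solve the test by hand to obtain a tuning whose exact rate is available in closed form. If the condition number of the objective is at least two and at least the squared condition number of the constraint matrix, then no choice of step sizes, extrapolation, and augmentation is faster.
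\end{abstract}

\section{Introduction}

Descending on the primal variable of a Lagrangian while ascending on the dual variable is among the oldest methods of constrained optimization \cite{AHU}. It remains useful because it needs only gradients and matrix-vector products. Its speed depends on how the curvature of the objective interacts with the singular values of the constraints, and proofs by hand \cite{DH,AS} capture this interaction only coarsely.

Integral quadratic constraints \cite{LRP} and interpolation conditions \cite{THG} turn the search for a convergence proof into a semidefinite program. Van Scoy, Simpson-Porco, and Lessard \cite{VSL} brought this approach to primal-dual algorithms. Their main theorem states that feasibility of a lifted LMI implies linear convergence at a given rate. It does not say how far that rate is from the true one, and the choice of the best algorithm parameters is left there as future work. Related Lyapunov searches are tight within a prescribed class of Lyapunov functions \cite{TVL,UBTG}, and interpolation conditions for linear operators give exact bounds over a finite horizon \cite{BHG,KGK}. Neither determines the asymptotic rate.

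The closest exactness results concern systems with no uncertain matrix. Kharitenko and Scherer \cite{KS} show by duality that the Zames--Falb stability test is exact when the dimension is unrestricted. Pokutta and Stellato \cite{PS} characterize the rate of Nesterov's method with its standard parameters. They attain it with finitely many planar spirals and certify every larger rate by separation, and we use both ideas. Here the dynamics also depend on a continuum of unknown singular values, so a finite certificate at the exact rate must handle two sources of uncertainty with no slack in either.

\paragraph{Contributions:} We study the algorithms of \cite{VSL} for the problem
\begin{equation}\label{eq:opt}
\operatorname*{minimize}_{x\in\real^n}\ f(x)\quad\text{subject to}\quad Ax=b.
\end{equation}
Theorem~\ref{thm:main} strengthens the main theorem of \cite{VSL} to an equivalence: the iterates converge as $O(\rho^k)$ on every instance if and only if $\rho$ satisfies an explicit root condition and a lifted LMI is feasible. This holds for all algorithm parameters, and includes the smallest possible $\rho$. Theorem~\ref{thm:tuning} gives a tuning with a closed-form exact rate, and proves that it is optimal over the whole family in an explicit range of condition numbers. Finally, we show that quadratic objectives need not be the worst case, and that no fixed lifting dimension suffices for all parameters.

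\section{Primal-dual iterations and their worst-case rate}

An \emph{instance} is a problem \eqref{eq:opt}, of any finite dimension, with the following properties.
\begin{enumerate}
\item[(i)] The objective belongs to the class $\F(m,L)$ of $m$-strongly convex functions with $L$-Lipschitz gradient, where $0<m<L$. We write $\kappa=L/m$.
\item[(ii)] The matrix $A$ has full row rank and its singular values lie in $[\underline\sigma,\overline\sigma]$, where $0<\underline\sigma\le\overline\sigma$. We write $\chi=\overline\sigma^2/\underline\sigma^2$.
\end{enumerate}
Given step sizes $\alpha_x,\alpha_\lambda>0$, an extrapolation parameter $\gamma\in\real$, and an augmentation parameter $\mu\in\real$, the algorithm is
\begin{equation}\label{eq:alg}
\begin{aligned}
x_{k+1}&=x_k-\alpha_x\bigl[\nabla f(x_k)+A^\tp\lambda_k+\mu A^\tp(Ax_k-b)\bigr],\\
\lambda_{k+1}&=\lambda_k+\alpha_\lambda\bigl[A\bigl(x_k+\gamma(x_{k+1}-x_k)\bigr)-b\bigr].
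\end{aligned}
\end{equation}
Let $(x_\star,\lambda_\star)$ be the unique KKT point and let $\xi_k=(x_k-x_\star,\lambda_k-\lambda_\star)$. We call $\rho\in(0,1)$ a \emph{valid rate} if $\|\xi_k\|=O(\rho^k)$ for every instance and initial point. The implied constant may depend on both.

\subsection{Literature on known rates}

Two explicit guarantees serve as benchmarks in \cite{VSL}, and we quote them in the form given there. For $\gamma=\mu=0$, the step sizes of Du and Hu \cite{DH} give $\rho=1-1/(12\kappa^3\chi^2)$. For $\gamma=1$ and $\mu=0$, the analysis of Alghunaim and Sayed \cite{AS} gives $\rho^2=1-(\chi^{-1}-\chi^{-2})/\kappa$ when $\chi>2$. When $\chi\le2$ it gives $\rho^2=1-1/(4\kappa)$, with step sizes
\begin{equation}\label{eq:AS}
\alpha_x=\frac1{2L},\qquad \alpha_\lambda=\frac m4\Bigl(\frac2{\overline\sigma^2}+\frac1{\underline\sigma^2}\Bigr).
\end{equation}
Outside the family \eqref{eq:alg}, there are single-loop methods with complexity $O((\kappa+\chi)\log(1/\varepsilon))$ \cite{OGJ} and accelerated methods of optimal order \cite{SCKR}. Our concern is the exact behavior of \eqref{eq:alg} itself.

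\section{Exact convergence analysis}

We begin by normalizing the algorithm. Define
\[
h_1=\alpha_xm,\quad h_2=\alpha_xL,\quad s_1=\alpha_x\alpha_\lambda\underline\sigma^2,\quad s_2=\alpha_x\alpha_\lambda\overline\sigma^2,\quad \theta=\gamma+\mu/\alpha_\lambda,
\]
and let $\Delta=h_2-h_1$ and $\Sp=\{0\}\cup[s_1,s_2]$. The function
$g(y)=\alpha_x\bigl(f(x_\star+y)-f(x_\star)-\nabla f(x_\star)^\tp y\bigr)$
belongs to $\F(h_1,h_2)$ and satisfies $\nabla g(0)=0$. Set
\begin{equation}\label{eq:pq}
y_k=x_k-x_\star,\quad u_k=\nabla g(y_k),\quad p_k=u_k-h_1y_k,\quad q_k=h_2y_k-u_k.
\end{equation}
Work in an orthonormal eigenbasis of $\alpha_x\alpha_\lambda A^\tp A$, and consider one coordinate, with eigenvalue $s\in\Sp$. If $s=0$, then $y_{k+1}=y_k-u_k$, and we put $v_k=y_k$. If $s>0$, we put $v_k=\nu_k/s-\gamma y_k$, where $\nu_k$ is the coordinate of $\alpha_xA^\tp(\lambda_k-\lambda_\star)$. Then \eqref{eq:alg} reads
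\[
v_{k+1}=v_k+y_k,\qquad y_{k+1}=y_k-u_k-sv_k-\theta sy_k.
\]
With $z$ acting as the forward shift, both cases take the form
\begin{equation}\label{eq:flat}
p=-\pi_{h_1,s}(z)\,v,\quad q=\pi_{h_2,s}(z)\,v,\qquad
\pi_{h,s}(z)=\begin{cases}z-1+h,&s=0,\\(z-1)^2+(h+\theta s)(z-1)+s,&s>0.\end{cases}
\end{equation}

This reduction can be reversed. Assign a value $s\in\Sp$ to each coordinate, take any sequence $v$, define $p,q$ by \eqref{eq:flat}, and let $y=(p+q)/\Delta$ and $u=p+h_1y$. Suppose that $u_k=\nabla g(y_k)$ for some $g\in\F(h_1,h_2)$ with $\nabla g(0)=0$. Then we obtain a trajectory of \eqref{eq:alg} for $f=g/\alpha_x$ and $b=0$, where the rows of $A$ are the unit vectors of the coordinates with $s>0$, scaled by $\sqrt{s/(\alpha_x\alpha_\lambda)}$. (If there are no such coordinates, append a decoupled one that stays at zero.) If moreover $v_k=(c_iz_i^k)_i\neq0$ in $\mathbb C^d=\real^{2d}$, with one value of $s$ per complex coordinate, $|z_i|=\rho$, and $z_i\ne1$, then
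\[
\|\xi_k\|=\rho^k\|\xi_0\|\neq0\quad\text{for all }k\ge 0.
\]
We call such a trajectory a \emph{spiral of radius $\rho$}.

Let $\rho_0$ be the largest modulus of a root of $\pi_{h,s}$ over $h\in[h_1,h_2]$ and $s\in\Sp$. It is positive because $h_1\ne h_2$. Taking $g(y)=\frac h2\|y\|^2$ produces a spiral of radius $\rho_0$, so every valid rate is at least $\rho_0$. A monic real quadratic $\pi$ has its roots in $|z|\le\rho$ if and only if $\pi(\pm\rho)\ge0$ and $\pi(0)\le\rho^2$. Hence, for $\rho\in(0,1)$, the condition $\rho\ge\rho_0$ is equivalent to
\begin{equation}\label{eq:jury}
|1-h_i|\le\rho,\qquad \pi_{h_2,s_i}(\pm\rho)\ge0,\qquad \pi_{h_1,s_i}(0)\le\rho^2,\qquad i=1,2.
\end{equation}

\subsection{Lifted dynamics}

Fix a lifting dimension $\ell\ge1$, and for one coordinate let $V_k=(v_k,\dots,v_{k+\ell+1})$. Let $\mathbf P_s,\mathbf Q_s\in\real^{\ell\times(\ell+2)}$ be the matrices, determined by \eqref{eq:flat}, that map $V_k$ to $(p_k,\dots,p_{k+\ell-1})$ and $(q_k,\dots,q_{k+\ell-1})$.

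To remove the unknown eigenvalue, write a nonzero $s$ as $(1-t)s_1+ts_2$ with $t\in[0,1]$, and split $V_k$ into $V_k^1=(1-t)V_k$ and $V_k^2=tV_k$. Since \eqref{eq:flat} is affine in $s>0$, the same windows of $p$ and $q$ are obtained by applying the known matrices
\[
\mathbf P=\begin{bmatrix}\mathbf P_{s_1}&\mathbf P_{s_2}\end{bmatrix},\qquad
\mathbf Q=\begin{bmatrix}\mathbf Q_{s_1}&\mathbf Q_{s_2}\end{bmatrix}
\]
to $(V_k^1,V_k^2)$. The lifted system is a shift register: if $J_0$ and $J_1$ delete the last and the first entry of a vector in $\real^{\ell+2}$, respectively, then $J_0V_{k+1}=J_1V_k$. We write $\mathbf J_i=I_2\otimes J_i$.

\subsection{Multipliers}

\paragraph{Objective function.}
Consider countably many pairs $(y_i,u_i)$ in $\real^n$, with $p_i,q_i$ defined as in \eqref{eq:pq}. There exists $g\in\F(h_1,h_2)$ with $\nabla g(0)=0$ and $\nabla g(y_i)=u_i$ if and only if there are numbers $\phi_i,\psi_i\ge0$ such that
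\begin{equation}\label{eq:interp}
\ip{p_i}{q_j}\le\psi_i+\phi_j\quad\text{for all }i,j,\text{ with equality when }i=j.
\end{equation}
For finite families this is \cite[Theorem~4]{THG}, with the origin adjoined, $g(0)=0$, and
$\phi_i=\Delta\bigl(g(y_i)-\frac{h_1}2\|y_i\|^2\bigr)-\frac12\|p_i\|^2$.
The countable case follows by applying the Arzel\`a--Ascoli theorem to the gradients of the interpolants.

For $\rho\in(0,1)$, let $\M_\rho$ be the convex set of series $M(\zeta)=\sum_{j\in\mathbb Z}M_j\zeta^j$ such that
\[
M_0=1,\qquad M_j\le0\ \ (j\ne0),\qquad \sum_jM_j\rho^{j}\ge0,\qquad \sum_jM_j\rho^{-j}\ge0.
\]
These are exponentially weighted Zames--Falb multipliers \cite{ZF,Freeman,MSE}.\footnote{We do not use the objective multipliers of \cite[Proposition~1]{VSL}. As printed, their skew-symmetric part has no size or sign restriction, which for $\ell\ge3$ would force any three points on the graph of a scalar gradient to be collinear.} The constraints imply that $|M_j|\le\rho^{|j|}$ and $\sum_{j\neq0}|M_j|\le2/(\rho+\rho^{-1})<1$. Thus $M$ is analytic near the unit circle $\T$, and $\Re M>0$ on $\T$.

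From now on, $\zeta=e^{\mathrm i\omega}$ and $z=\rho\zeta$ unless stated otherwise. On $\Omega=\T\times\Sp$, define
\[
E(\zeta,s)=\overline{\pi_{h_1,s}(z)}\,\pi_{h_2,s}(z),\qquad F_M(\zeta,s)=\Re\bigl[M(\zeta)E(\zeta,s)\bigr].
\]
Our analysis passes through the frequency inequality
\begin{equation}\label{eq:fdi}
F_M\ge0\quad\text{on }\Omega.
\end{equation}
It must be nonstrict if we are to reach the exact rate. The next two propositions relate \eqref{eq:fdi} to trajectories and show that finitely many coefficients $M_j$ are enough. All propositions are proved in the appendix.

\begin{proposition}[Objective multipliers]\label{prop:obj}
Let $\rho\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\rho\ge\rho_0$ and a Laurent polynomial $M\in\M_\rho$ satisfies \eqref{eq:fdi}, then $\|\xi_k\|\le c\rho^k\|\xi_0\|$ for a constant $c$ independent of the instance, its dimension, and the initial point.
\item[(b)] If $Z\subset\Omega$ is finite and no $M\in\M_\rho$ satisfies $F_M>0$ on all of $Z$, then some instance has a spiral of radius $\rho$.
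\end{enumerate}
\end{proposition}

\begin{proposition}[Finite memory]\label{prop:fir}
Suppose that $\rho_0\le\rho<1$ and that $M\in\M_\rho$ satisfies \eqref{eq:fdi}. Then some Laurent polynomial in $\M_\rho$ also satisfies \eqref{eq:fdi}. If $\rho>\rho_0$, then $F_M$ has finitely many zeros in $\Omega$.
\end{proposition}

To express these multipliers in the lifted space, let $e_d(z)=(1,z,\dots,z^{d-1})^\tp$. Denote by $\M_\rho^\ell$ the polyhedron of real $\ell\times\ell$ matrices $\mathbf M$ with nonpositive off-diagonal entries whose \emph{symbol} $M(\zeta)=e_\ell(z)^*\mathbf Me_\ell(z)$ belongs to $\M_\rho$. The symbols obtained in this way are exactly the elements of $\M_\rho$ with $M_j=0$ for $|j|\ge\ell$.

\paragraph{Constraint matrix.}
Every real matrix $N$ with $N+N^\tp\succeq0$ satisfies $(V_k^1)^\tp NV_k^2\ge0$. These are the constraint multipliers of \cite[Proposition~2]{VSL}, written in our coordinates. The following result shows that they lose nothing, even when \eqref{eq:fdi} is not strict.

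\begin{proposition}[Constraint multipliers]\label{prop:con}
Let $\Pi_1,\Pi_2,B$ be even real trigonometric polynomials such that
\[
(1-t)^2\Pi_1(\omega)+2t(1-t)B(\omega)+t^2\Pi_2(\omega)\ge0\quad\text{for all }\omega\in\real,\ t\in[0,1].
\]
Then there is an even real trigonometric polynomial $r\ge0$ such that
$\left[\begin{smallmatrix}\Pi_1&B-r\\B-r&\Pi_2\end{smallmatrix}\right]\succeq0$ for all $\omega$.
\end{proposition}

\subsection{Linear matrix inequality}

The test has one block for the kernel of $A$ and one for its orthogonal complement, coupled through the objective multiplier. Each block is a dissipation inequality for the shift register. No sign is imposed on the storage matrices, because the scalar conditions \eqref{eq:jury} take over the role of the second LMI in \cite{VSL}. We write $\sym(H)=(H+H^\tp)/2$.

\begin{theorem}[Exact analysis]\label{thm:main}
For any parameters in \eqref{eq:alg} and any $\rho\in(0,1)$, the following are equivalent.
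\begin{enumerate}
\item[(a)] The rate $\rho$ is valid.
\item[(b)] There is a constant $c$ such that $\|\xi_k\|\le c\rho^k\|\xi_0\|$ for all instances, initial points, and $k\ge0$.
\item[(c)] The inequalities \eqref{eq:jury} hold, and for some finite $\ell$ there are $\mathbf M\in\M_\rho^\ell$, symmetric matrices $X_0,X$, and a matrix $N$ with $N+N^\tp\succeq0$, such that
\begin{subequations}\label{eq:lmi}
\begin{align}
0&\succeq J_1^\tp X_0J_1-\rho^2J_0^\tp X_0J_0+\sym(\mathbf P_0^\tp\mathbf M\mathbf Q_0),\label{eq:lmi0}\\
0&\succeq\mathbf J_1^\tp X\mathbf J_1-\rho^2\mathbf J_0^\tp X\mathbf J_0+\sym(\mathbf P^\tp\mathbf M\mathbf Q)+\begin{bmatrix}0&N\\N^\tp&0\end{bmatrix}.\label{eq:lmi1}
\end{align}
\end{subequations}
\end{enumerate}
If a valid rate exists, then there is a smallest one, $\rho_\star$, and some instance has a trajectory with $\|\xi_k\|=\rho_\star^k\|\xi_0\|\ne0$ for all $k\ge0$.
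\end{theorem}

\begin{proof}
Write $e=e_{\ell+2}(z)$. The implication (b)$\Rightarrow$(a) is immediate.

\emph{(c)$\Rightarrow$(b).} Evaluate the Hermitian forms in \eqref{eq:lmi0} and \eqref{eq:lmi1} at $e$ and $((1-t)e,te)$, respectively. The storage terms cancel because $J_1e=zJ_0e$. With $M$ the symbol of $\mathbf M$, what remains is
\[
F_M(\zeta,0)\ge0,\qquad F_M\bigl(\zeta,(1-t)s_1+ts_2\bigr)\ge t(1-t)\,e^*(N+N^\tp)e\ge0.
\]
Proposition~\ref{prop:obj}(a) now gives (b).

\emph{(a)$\Rightarrow$(c).} We already know that $\rho\ge\rho_0$. Let $\mathcal R$ be the set of rates in $(0,1)$ for which \eqref{eq:fdi} has a solution. Suppose that $\rho_n\to\rho'\in(0,1)$ and $M^{(n)}\in\M_{\rho_n}$. Since $|M_j^{(n)}|\le\rho_n^{|j|}$, a subsequence converges coefficientwise and uniformly on $\T$, and its limit lies in $\M_{\rho'}$ by Fatou's lemma. Therefore each $\M_{\rho'}$ is compact and $\mathcal R$ is closed in $(0,1)$.

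If $\rho\notin\mathcal R$, choose $\rho'\in(\rho,1)$ outside $\mathcal R$. At the rate $\rho'$, the open sets $\{M:F_M(\zeta,s)<0\}$ with $(\zeta,s)\in\Omega$ cover $\M_{\rho'}$. A finite subcover and Proposition~\ref{prop:obj}(b) give a spiral of radius $\rho'$, contradicting (a). Hence $\rho\in\mathcal R$, and by Proposition~\ref{prop:fir} a Laurent polynomial $M\in\M_\rho$ satisfies \eqref{eq:fdi}.

For large $\ell$, take $\mathbf M\in\M_\rho^\ell$ with symbol $M$, and write
\[
-(I_2\otimes e)^*\sym(\mathbf P^\tp\mathbf M\mathbf Q)(I_2\otimes e)=\begin{bmatrix}\Pi_1&B+\mathrm i\tilde B\\B-\mathrm i\tilde B&\Pi_2\end{bmatrix}.
\]
Here $\Pi_1,\Pi_2,B$ are even real trigonometric polynomials, $\tilde B$ is an odd one, and none depends on $\ell$. By \eqref{eq:fdi}, Proposition~\ref{prop:con} applies and yields $r$. After increasing $\ell$, the Fej\'er--Riesz theorem gives a real vector $a$ with $r=|a^\tp e|^2$, and there is a real skew-symmetric $S$ with $e^*Se=\mathrm i\tilde B$. Let $N=aa^\tp+S$. The sum $H$ of the last two terms in \eqref{eq:lmi1} then satisfies
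\[
(I_2\otimes e)^*H(I_2\otimes e)=-\begin{bmatrix}\Pi_1&B-r\\B-r&\Pi_2\end{bmatrix}\preceq0\quad\text{for }|z|=\rho.
\]
For a real symmetric $H$, negative semidefiniteness of the left side on $|z|=\rho$ is equivalent to the existence of a symmetric $X$ with $\mathbf J_1^\tp X\mathbf J_1-\rho^2\mathbf J_0^\tp X\mathbf J_0+H\preceq0$. This is the nonstrict discrete-time Kalman--Yakubovich--Popov lemma \cite{Rantzer} for the shift register scaled by $1/\rho$, which is controllable and has a nilpotent state matrix. We obtain \eqref{eq:lmi1}, and in the same way $F_M(\cdot,0)\ge0$ gives \eqref{eq:lmi0}.

\emph{Attainment.} The valid rates form the set $\mathcal R\cap[\rho_0,1)$, which has a least element $\rho_\star$ if it is nonempty. If $\rho_\star=\rho_0$, we have already found a spiral of this radius. Otherwise take a solution $M$ of \eqref{eq:fdi} at $\rho_\star$. The zero set $Z$ of $F_M$ is finite by Proposition~\ref{prop:fir}.

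Suppose that some $M'\in\M_{\rho_\star}$ has $F_{M'}>0$ on $Z$. By compactness of $\Omega$, the multiplier $(1-\eta)M+\eta M'$ satisfies \eqref{eq:fdi} strictly for small $\eta>0$. Truncate it and slightly shrink its nonconstant coefficients, keeping the inequality strict. The resulting Laurent polynomial belongs to $\M_\rho$ and satisfies \eqref{eq:fdi} for all $\rho$ near $\rho_\star$, contradicting minimality. So no such $M'$ exists, and Proposition~\ref{prop:obj}(b) gives a spiral of radius $\rho_\star$.
\end{proof}

\section{Results}

We now use the analysis to choose the parameters. As Tian, Chai, and Xu \cite{TCX} do for gradient tracking, we match a lower bound from quadratics with a frequency-domain certificate. Their certificate is a small-gain bound, while ours is a multiplier with one step of memory in each direction. The calculation is in Appendix~\ref{app:tuning}.

\begin{theorem}[Optimal tuning]\label{thm:tuning}
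Let $\kappa\ge2$ and $\chi\ge1$, and define
\[
K=\frac{\kappa+\chi+\sqrt{(\kappa+\chi)^2+4(\kappa-2)\chi}}2,\qquad \rho=\frac{K-1}{K+1}.
\]
\begin{enumerate}
\item[(a)] The algorithm \eqref{eq:alg} has exact worst-case rate $\rho_\star=\rho$ when
\begin{equation}\label{eq:tuning}
\alpha_x=\frac{1-\rho}m,\qquad \alpha_\lambda=\frac{(1-\rho)(\kappa-1+\rho)\,m}{\rho\,\underline\sigma^2},\qquad \gamma=1,\qquad \mu=\frac{\rho\,m}{\underline\sigma^2}.
\end{equation}
\item[(b)] If $\kappa(K+\chi)\ge\chi(K+1)$, and in particular if $\chi\le\kappa$, then no choice of $\alpha_x,\alpha_\lambda,\gamma,\mu$ has a valid rate smaller than $\rho$.
\end{enumerate}
\end{theorem}

The rate is that of optimally tuned gradient descent with condition number $K$, where $\kappa+\chi\le K\le\frac{1+\sqrt2}2(\kappa+\chi)$. For $\kappa=2$, the value used in the experiments of \cite{VSL}, it reduces to $\rho=(\chi+1)/(\chi+3)$. Table~\ref{tab} compares it with the earlier guarantees.

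\begin{table}[ht]
\centering
\begin{tabular}{cc|ccc}
$\kappa$&$\chi$&Du--Hu \cite{DH}&Alghunaim--Sayed \cite{AS}&Theorem~\ref{thm:tuning}\\\hline
$2$&$1$&$1.0\times10^{-2}$&$6.5\times10^{-2}$&$0.5$\\
$2$&$2$&$2.6\times10^{-3}$&$6.5\times10^{-2}$&$0.4$\\
$100$&$100$&$8.3\times10^{-12}$&$5.0\times10^{-5}$&$8.3\times10^{-3}$
\end{tabular}
\caption{Values of $1-\rho$, each for its own tuning. The last column is the optimum over the family \eqref{eq:alg}.}\label{tab}
\end{table}

The tuning \eqref{eq:tuning} has a quadratic worst case and a short multiplier. Neither feature holds throughout the family.

\begin{proposition}[Limits of simpler tests]\label{prop:limits}
Let $\gamma=1$ and $\mu=0$.
\begin{enumerate}
\item[(a)] Suppose that $\chi>1$ and $\rho_0^2=1-h_1$. Then the iteration matrix of every quadratic instance has spectral radius at most $\rho_0$, but some instance has a spiral of radius greater than $\rho_0$.
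\item[(b)] Suppose that $\chi=1$. For every $\kappa>1$ and every $\ell$, there are step sizes for which $\rho_\star$ exists and the LMI \eqref{eq:lmi} with lifting dimension $\ell$ is infeasible at $\rho_\star$.
\end{enumerate}
\end{proposition}

Part (a) applies to the second experiment of \cite{VSL} when $1<\chi\le2$. Indeed, for $\kappa=2$ the step sizes \eqref{eq:AS} give $h_1=\frac14$, $h_2=\frac12$, and $[s_1,s_2]\subset[\frac18,\frac14]$, so $\rho_0=\sqrt3/2$ by \eqref{eq:jury}. The true rate of that tuning therefore exceeds $0.866$, whereas the optimal rate is at most $0.6$.

\section{Conclusion}

We gave an LMI test that characterizes the worst-case rate of the primal-dual algorithms \eqref{eq:alg}, with a finite certificate and a finite-dimensional instance meeting at the same rate. We also found the best parameters in closed form over a range of condition numbers. Two questions remain open. We have no a priori bound on the lifting dimension, and by Proposition~\ref{prop:limits}(b) any such bound must depend on the parameters. We also do not determine the optimal tuning when $\kappa<2$ or when the condition in Theorem~\ref{thm:tuning}(b) fails.

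\appendix

\section{Proof of Proposition~\ref{prop:obj}}

\paragraph{Part (a).}
We use the factorization method of Zames and Falb \cite{ZF}, with an additional energy estimate in place of strictness. Write $\hat p_k=\rho^{-k}p_k$, and similarly for $q,v,y,u$. Extend these sequences by zero for $k<0$, and let $\zeta$ act on them as the forward shift.

Since $\Re M>0$ on $\T$, its winding number is zero. Splitting its roots across $\T$ gives $M(\zeta)=M_-(\zeta^{-1})M_+(\zeta)$, where $M_\pm(\zeta)$ are real polynomials in $\zeta^{-1}$ with no zeros in $|\zeta|\ge1$, and $M_+(\infty)=M_-(\infty)>0$. The filters $M_\pm$ and their inverses are causal and have summable impulse responses.

\emph{Step 1: the gradient.} We claim that for any points $y_0,y_1,\dots$ and any $T$,
\begin{equation}\label{eq:hard}
\sum_{k\le T}\ip{(M_-\hat p)_k}{(M_+\hat q)_k}\ge0.
\end{equation}
Suppose first that $\hat p,\hat q\in\ell^2$. The nonnegative sequences $\hat\phi_k=\rho^{-2k}\phi_k$ and $\hat\psi_k=\rho^{-2k}\psi_k$ from \eqref{eq:interp} add up to $\ip{\hat p_k}{\hat q_k}$, so they are summable. Also $\ip{\hat p_k}{\hat q_{k+j}}\le\rho^{-j}\hat\psi_k+\rho^j\hat\phi_{k+j}$, with equality for $j=0$. Multiplying by $M_j$ and summing gives
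\begin{equation}\label{eq:soft}
\ip{M_-\hat p}{M_+\hat q}_{\ell^2}=\ip{\hat p}{M\hat q}_{\ell^2}\ge M(\rho^{-1})\sum_k\hat\psi_k+M(\rho)\sum_k\hat\phi_k\ge0.
\end{equation}

Next let the points be arbitrary, and suppose that $g\in\F(h_1,h')$ with $h'<h_2$. The map $y\mapsto h_2y-\nabla g(y)$ is then a bijection with Lipschitz inverse that fixes the origin. We may therefore change the points $y_k$ for $k>T$ so that $M_+\hat q$ vanishes after time $T$. The new sequences $\hat q,\hat p$ are in $\ell^2$, and by causality \eqref{eq:soft} becomes \eqref{eq:hard}. For general $g$, apply this to $(1-\eta)g+\eta\frac{h_1}2\|\cdot\|^2$ at the same points $y_0,\dots,y_T$ and let $\eta\downarrow0$.

\emph{Step 2: the linear system.} For $s\in\Sp$, consider
\[
G_s(\zeta)=\frac{M_+(\zeta)}{M_-(\zeta)}\cdot\frac{\pi_{h_2,s}(\rho\zeta)}{\pi_{h_1,s}(\rho\zeta)},\qquad G_s(\infty)=1.
\]
The first factor equals $M/|M_-|^2$ on $\T$. By the maximum principle, its argument has modulus at most $\pi/2-\eta$ on $|\zeta|\ge1$, for some $\eta>0$. The second factor is analytic and avoids $(-\infty,0]$ on $|\zeta|>1$, because $\rho\ge\rho_0$ and every convex combination of its numerator and denominator is some $\pi_{h,s}(\rho\zeta)$.

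The sum of the two principal arguments is thus a harmonic branch of $\arg G_s$ on $\{|\zeta|>1\}\cup\{\infty\}$, with modulus at most $3\pi/2-\eta$. At all but finitely many points of $\T$, the function $G_s$ is analytic and nonzero, and $\Re G_s=F_M/|M_-\pi_{h_1,s}|^2\ge0$. The boundary values of the branch at these points must lie in $[-\pi/2,\pi/2]$. The maximum principle for bounded harmonic functions gives $\Re G_s\ge0$ on $|\zeta|>1$.

Let $a$ be any real sequence vanishing for $k<-2$. Truncate it at time $T$, apply Parseval's identity on $|\zeta|=R$, and let $R\downarrow1$. This gives
\begin{equation}\label{eq:passive}
\sum_{k\le T}a_k(G_sa)_k\ge0.
\end{equation}

\emph{Step 3: the energy estimate.} For a trajectory of \eqref{eq:alg}, define vector sequences coordinatewise by $a=M_-\pi_{h_1,s}(\rho\zeta)\hat v$ and $a'=M_+\pi_{h_2,s}(\rho\zeta)\hat v=G_sa$. Let $W_T=\sum_{k\le T}\ip{a_k}{a'_k}$. Because $G_s(\infty)=1$, adding a vector to $a_T$ adds the same vector to $a'_T$. Adding $-(a_T+a'_T)/2$ and using \eqref{eq:passive} gives
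\[
W_{T-1}\ge\tfrac14\|a_T-a'_T\|^2,\qquad\text{and hence}\qquad W_T=W_{T-1}+\ip{a_T}{a'_T}\ge\tfrac14\|a_T+a'_T\|^2.
\]

By \eqref{eq:flat}, $a_k=-(M_-\hat p)_k$ and $a'_k=(M_+\hat q)_k$ for all $k\ge k_0$, where $k_0$ depends only on $M$. The earlier terms of these four sequences are $O(\|\xi_0\|)$ uniformly over instances, since the iteration \eqref{eq:alg} is uniformly Lipschitz. Thus \eqref{eq:hard} gives $W_T=O(\|\xi_0\|^2)$ uniformly in $T$, and so $a$ and $a'$ are uniformly $O(\|\xi_0\|)$. Inverting $M_\pm$ gives the same bound for $\hat p,\hat q$, and hence for $\hat y,\hat u$. Finally, the primal update bounds $\rho^{-k}A^\tp(\lambda_k-\lambda_\star)$, and $\|A^\tp(\lambda_k-\lambda_\star)\|\ge\underline\sigma\|\lambda_k-\lambda_\star\|$.

\paragraph{Part (b).}
We adapt the spiral construction of \cite{PS}, giving each plane its own singular value. Write $Z=\{(\zeta_i,s^i)\}$. The convex set $\{(F_M(\zeta_i,s^i))_i:M\in\M_\rho\}$ misses the open positive orthant. By separation, there are weights $w_i\ge0$, not all zero, with $\sum_iw_iF_M(\zeta_i,s^i)\le0$ for all $M\in\M_\rho$. Let $v_k=(\sqrt{w_i}(\rho\zeta_i)^k)_i$, with eigenvalue $s^i$ in the $i$th complex coordinate. Then \eqref{eq:flat} gives
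\[
\ip{p_k}{q_{k+j}}=\rho^{2k+j}r_j,\qquad r_j=-\sum_iw_i\Re\bigl[\zeta_i^jE(\zeta_i,s^i)\bigr],
\]
and $\sum_jM_jr_j\ge0$ for all $M\in\M_\rho$. For each $J$, the linear program
\[
\max\Bigl\{\sum_{0<|j|\le J}c_jr_j\ :\ c_j\ge0,\ \sum_jc_j\rho^j\le1,\ \sum_jc_j\rho^{-j}\le1\Bigr\}
\]
therefore has value at most $r_0$. By duality there are $\phi,\psi\ge0$ with $\phi+\psi\le r_0$ and $r_j\le\phi\rho^j+\psi\rho^{-j}$ for $0<|j|\le J$. Increase $\phi$ so that $\phi+\psi=r_0$, and take a limit point as $J\to\infty$. The numbers $\phi_k=\rho^{2k}\phi$ and $\psi_k=\rho^{2k}\psi$ satisfy \eqref{eq:interp}, so $v$ defines a spiral of radius $\rho$.\qed

\section{Proof of Proposition~\ref{prop:fir}}

\emph{The degenerate case.} Suppose that $F_M(\cdot,s)\equiv0$ for some $s\in\Sp$. Evaluating at $\zeta=\pm1$ shows that $\pm\rho$ are roots of $\pi_{h_1,s}\pi_{h_2,s}$, so $\rho=\rho_0$. We claim that $M$ is real on $\T$. It is then positive, so the constant multiplier $1$ satisfies \eqref{eq:fdi}.

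If $s=0$, then $E=(\bar z-\rho)(z+\rho)=-2\mathrm i\rho\Im z$, and the claim follows. If $s>0$, then $\pi_{h_1,s}(\pm\rho)>\pi_{h_2,s}(\pm\rho)\ge0$, and therefore $\pi_{h_2,s}(z)=z^2-\rho^2$. Put $R=\pi_{h_1,s}(z)/z$. Then $E=2\mathrm i\rho^2\bar R\Im z$, so $M\bar R$ is real on $\T$. Since $R$ is positive at $z=\rho$ and negative at $z=-\rho$, its real part vanishes at some nonreal $z$. At that point $\Re M\cdot\Im R=0$, so $\Im R=0$. But $\Im R=(1-\pi_{h_1,s}(0)/\rho^2)\Im z$, so $R$ is real on all of $\T$. Hence so is $M$.

\emph{The remaining case.} For $s\in[s_1,s_2]$, write $F_M=c_2s^2+c_1s+c_0$ using \eqref{eq:flat}. The coefficients are real-analytic in $\omega$, and $c_2=|1+\theta(z-1)|^2\Re M$. At $z=\pm\rho$, the discriminant $\mathcal D=c_1^2-4c_0c_2$ equals
\[
M(\pm1)^2\,\Delta^2(z-1)^2\bigl(1+\theta(z-1)\bigr)^2,
\]
which is nonzero for at least one sign. Thus the real-analytic function
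\[
H=\mathcal D\,F_M(\cdot,0)\,F_M(\cdot,s_1)\,F_M(\cdot,s_2)
\]
is not identically zero. It has finitely many zeros $\omega_i$ modulo $2\pi$, with finite orders $n_i$. For each $\omega$, either the minimum of $F_M$ over $\Sp$ is attained in $\{0,s_1,s_2\}$, or $c_2>0$ and the minimum equals $|\mathcal D|/(4c_2)$. Since $c_2$ and all four factors of $H$ are bounded, there is $c>0$ such that
\begin{equation}\label{eq:margin}
F_M(\zeta,s)\ge c\,|H(\omega)|\quad\text{on }\Omega.
\end{equation}

Suppose that $\rho>\rho_0$. By \eqref{eq:margin}, zeros of $F_M$ occur only at the frequencies $\omega_i$. At each of them, $c_2s^2+c_1s+c_0$ is a nonzero polynomial. Indeed, $c_2=0$ forces $z$ to be real, and then $F_M=M\pi_{h_1,s}(z)\pi_{h_2,s}(z)\ne0$. The zero set of $F_M$ is therefore finite.

It remains to replace the tail of $M$. Richter's theorem states that, given a finite positive measure and finitely many integrable real functions, some finitely supported positive measure on the same set has the same integrals; see \cite{BT}. Apply it to the measure with masses $|M_j|$ on $\{j:|j|>J\}$. The functions are $\rho^j$, $\rho^{-j}$, and the real and imaginary parts of $j^ne^{\mathrm ij\omega_i}$ for $0\le n<n_i$. We obtain a Laurent polynomial $M^{(J)}\in\M_\rho$ such that $M^{(J)}-M$ vanishes to order at least $n_i$ at each $\omega_i$.

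The old and new tails both satisfy $\sum|M_j|\rho^{-|j|}\le2$. The $n$th derivative of $M^{(J)}-M$ in $\omega$ is therefore bounded by $4\sup_{j>J}j^n\rho^j$, which tends to zero for each fixed $n$. Taylor's theorem near the $\omega_i$, and uniform convergence elsewhere, give $|M^{(J)}-M|\le\delta_J|H|$ with $\delta_J\to0$. Since $E$ is bounded on $\Omega$, \eqref{eq:margin} shows that $M^{(J)}$ satisfies \eqref{eq:fdi} for large $J$.\qed

\section{Proof of Proposition~\ref{prop:con}}

We fit a polynomial between two functions that touch at finitely many points, following an idea of Marshall \cite{Marshall}. Let $W=\Pi_1\Pi_2$. The hypothesis says that $\Pi_1,\Pi_2\ge0$ and $B\ge-\sqrt W$. We need
\[
r_-:=\max\{0,B-\sqrt W\}\ \le\ r\ \le\ r_+:=B+\sqrt W.
\]
If $W\equiv0$, take $r=B$. If $B^2\equiv W$, take $r=0$. Otherwise $r_-<r_+$ outside the finite set $Z$ of zeros of $W(B^2-W)$ modulo $2\pi$.

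Fix a point of $Z$ and a local coordinate $x$ centered there. Since $W\ge0$ is analytic, $\sqrt W=|w|$ locally for an analytic $w$. On a small enough interval, each of $B$, $w$, and $B^2-w^2$ has constant sign on each side of $0$. We first find an analytic $r_0$ with $r_-\le r_0\le r_+$ there.

If $B\ge0$ on both sides, take $r_0=B$. If $B^2\le w^2$ on both sides, take $r_0=0$. The only other possibility is that $-|w|<B<0$ on one side and $B>|w|$ on the other. Then $B^2-w^2$ changes sign, so $B$ and $w$ vanish to the same order, which is odd because $B$ changes sign. Replacing $w$ by $-w$ if needed, we may assume that $w$ has the sign of $B$ on both sides. Then $r_0=B-w$ is nonnegative and $(B-r_0)^2=W$, as required.

On each side of $0$, the gaps $r_0-r_-$ and $r_+-r_0$ agree with functions analytic at $0$. Each gap is thus identically zero on that side or bounded below by a positive multiple of a power of $|x|$, and at most one is identically zero. Add $\pm x^n$ to $r_0$, with $n$ large, and with the sign and parity chosen to move away from any bound with zero gap. Both gaps are now at least $c|x|^n$ near $0$, for some $c>0$.

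By Hermite interpolation, choose a real trigonometric polynomial $R$ with $R-r_0=O(|x|^{n+1})$ at every point of $Z$. Choose another, $H\ge0$, that vanishes exactly on $Z$, to order greater than the corresponding $n$ at each point. Off $Z$ we have
\[
(r_--R)/H<(r_+-R)/H,
\]
and the two sides tend to $-\infty$ and $+\infty$ at $Z$. Near each point of the circle, some constant lies strictly between them. A partition of unity gives a continuous function strictly between them, with a uniform margin by compactness. Uniform approximation gives a trigonometric polynomial $R'$ with the same property. Since $r_\pm$ are even, we can take $r$ to be the even part of $R+HR'$.\qed

\section{Proof of Theorem~\ref{thm:tuning}}\label{app:tuning}

Set
\[
\epsilon=1-\rho,\qquad D=\frac{(\kappa-1)\epsilon}\rho=\frac{2(\kappa-1)}{K-1},\qquad d=\epsilon+D,\qquad \beta=\rho-\frac D2,\qquad \bar\tau=\frac\chi K.
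\]
The equation $K^2-(\kappa+\chi)K-(\kappa-2)\chi=0$ is equivalent to $\bar\tau=(2-D)/(2+D)$. From $\bar\tau\ge1/K=\epsilon/(1+\rho)$ and $\kappa\ge2$ we get
\begin{equation}\label{eq:range}
\epsilon\le D\le2\rho.
\end{equation}
Under \eqref{eq:tuning}, we have $h_1=\epsilon$, $\Delta=\rho D$, and $\theta=(1+D)/d$. The nonzero eigenvalues are $s=d(\epsilon+w)$ with $0\le w\le\bar w$, where $\bar w=(\chi-1)\epsilon=\beta(1+\bar\tau)$. For these,
\[
\pi_{h_1,s}(z)=(z-1)(z-\rho)+(\epsilon+w)\bigl((1+D)z-\rho\bigr),\qquad \pi_{h_2,s}(z)=\pi_{h_1,s}(z)+\rho D(z-1),
\]
and so
\begin{equation}\label{eq:corners}
\pi_{h_2,s}(\rho)=\rho Dw,\qquad \pi_{h_2,s}(-\rho)=\rho(2+D)(\bar w-w),\qquad \pi_{h_1,s}(0)=\rho^2-\rho w.
\end{equation}
Also $1-h_1=\rho$ and $1-h_2=\rho(1-D)$. By \eqref{eq:jury}, the tuning has $\rho_0=\rho$.

\paragraph{Part (a).}
By Proposition~\ref{prop:obj}(a), it suffices to find a Laurent polynomial in $\M_\rho$ satisfying \eqref{eq:fdi}. Let
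\[
T=2\rho(1-\cos\omega)\in[0,4\rho],\qquad U=T-\epsilon D,\qquad \bar U=4\rho-\epsilon D,\qquad \tau=\min\Bigl\{\bar\tau,\frac D{2\rho}\Bigr\},
\]
and define
\[
a=U+\tau(\bar U-U),\qquad M=a-\mathrm i\,\frac{4\beta\tau}D\Im z.
\]

\emph{Step 1: $M$ is a positive multiple of an element of $\M_\rho$.} By \eqref{eq:range}, both entries of the minimum defining $\tau$ are at least $\epsilon/(1+\rho)$ and greater than $D(2-D)/(8\rho)$. Since $\tau<1$, the function $a$ increases with $T$, and
\begin{equation}\label{eq:a}
a\ge4\rho\tau-\epsilon D>\beta D\ge0.
\end{equation}
In particular, the constant coefficient of $M$ is positive. Its only other coefficients are $M_{\pm1}=-\rho(1-\tau\pm2\beta\tau/D)$, which are nonpositive because $\tau\le D/(2\rho)$. Since $M_1\le M_{-1}$, evaluating this Laurent polynomial gives
\[
M(\rho)\ge M(\rho^{-1})=2\tau(1+\rho)\Bigl(1-\frac{\rho\epsilon}D\Bigr)-\epsilon d
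\ge\frac{\epsilon(2\rho-D)(D-\epsilon)}D\ge0.
\]

\emph{Step 2: computing $F_M$.} We have $(\Im z)^2=T(4\rho-T)/4$. For $s>0$,
\begin{align*}
\pi_{h_1,s}(z)/\zeta&=\rho D(w+\epsilon)-\tfrac12(2\rho-w)T+\mathrm iw\Im z,\\
\pi_{h_2,s}(z)/\zeta&=\rho Dw-\tfrac12(2\rho-w-D)T+\mathrm i(w+D)\Im z.
\end{align*}
Multiplying out gives
\[
E/\rho=\rho w(w+\epsilon)(D^2+T)+T(w-\beta)(dw-U)+\mathrm iD(dw-U)\Im z.
\]
For $s=0$ we have instead $E/\rho=T(\epsilon+\beta)-\mathrm iD\Im z$. Put $\eta=\beta U/a$, so that $\beta-\eta=\beta\tau(4\rho-T)/a$. Then
\begin{align}
F_M(\zeta,0)/(\rho a)&=T(\epsilon+\eta),\label{eq:F0}\\
F_M(\zeta,s)/(\rho a)&=\rho w(w+\epsilon)(D^2+T)-T(w-\eta)(U-dw)\qquad(s>0).\label{eq:Fs}
\end{align}

\emph{Step 3: nonnegativity.} By \eqref{eq:a}, $\eta$ lies between $0$ and $U/D$. Since $U\ge-\epsilon D$, the right side of \eqref{eq:F0} is nonnegative. For \eqref{eq:Fs}, since $T\le4\rho$, it is enough to prove
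\begin{equation}\label{eq:key}
(w-\eta)(U-dw)\le(\rho+D^2/4)\,w(w+\epsilon).
\end{equation}
If $\beta=0$, then $w=\eta=0$. If $U\le0$, the left side is nonpositive. So let $\beta,U>0$. The left side is then positive in only two cases.

In the first case, $U/d<w<\eta$. Using $\eta\le U/D$, the arithmetic-geometric mean inequality, and \eqref{eq:range},
\[
(\eta-w)(dw-U)\le\frac{(U-Dw)(dw-U)}D\le\frac{\epsilon^2w^2}{4D}\le\rho w^2.
\]

In the second case, $\eta<w<U/d$. Both $\eta$ and $U/\eta=a/\beta$ increase with $U\in(0,\bar U]$, and $\eta=\beta$ at $U=\bar U$. Multiply $w$ and $\eta$ by $c=\min\{\bar w/w,\beta/\eta\}\ge1$, and change $U$ accordingly. This multiplies $U$ by at least $c$. It therefore multiplies the left side of \eqref{eq:key} by at least $c^2$, and the right side by at most $c^2$. So we may assume that $U=\bar U$ or $w=\bar w$.

If $U=\bar U$, then $T=4\rho$, and \eqref{eq:key} is equivalent to $F_M(-1,s)\ge0$. This holds because $\pi_{h_1,s}(-\rho)\ge\pi_{h_2,s}(-\rho)\ge0$. If $w=\bar w$, then $U\le a$ gives
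\[
(\beta-\eta)U=\beta\tau(\bar U-U)\frac Ua\le\beta\bar\tau(\bar U-U)=(\bar w-\beta)(\bar U-U).
\]
Consequently,
\[
(\bar w-\eta)(U-d\bar w)\le(\bar w-\beta)(U-d\bar w)+(\beta-\eta)U\le(\bar w-\beta)(\bar U-d\bar w),
\]
and \eqref{eq:key} follows from the case $U=\bar U$.

\paragraph{Part (b).}
Keep $\rho$ fixed, and let $C=\kappa(1+\rho+\chi\epsilon)-2\chi$. The hypothesis of (b) says that $C\ge0$. For arbitrary algorithm parameters, consider
\[
\pi_{h_2,s_2}(-\rho)+\chi\,\pi_{h_2,s_1}(\rho)+2\chi\bigl(\rho^2-\pi_{h_1,s_1}(0)\bigr)+C(h_1-\epsilon).
\]
After substituting $h_2=\kappa h_1$ and $s_2=\chi s_1$, this is affine in $h_1$, $s_1$, and $\theta s_1$, and all three coefficients vanish. It is therefore independent of the parameters, and by \eqref{eq:corners} it equals zero. If some parameters have $\rho_0\le\rho$, then all four terms are nonnegative by \eqref{eq:jury}, so they all vanish. Then $\rho$ is a root of $\pi_{h_2,s_1}$, and $\rho_0=\rho$. Thus every choice of parameters has $\rho_0\ge\rho$.\qed

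\section{Proof of Proposition~\ref{prop:limits}}

Here $\theta=1$ and $\pi_{h,s}(z)=z^2-(2-h-s)z+1-h$ for $s>0$. When $\rho^2=1-h_1$, we have for $s>0$
\begin{equation}\label{eq:RG}
F_M=\rho^2\bigl(R^2\Re M+\Delta R\,\Gamma\bigr),\qquad
R=\frac{\pi_{h_1,s}(z)}z=s-|1-z|^2,\qquad
\Gamma=\Re\bigl[M(\zeta)(1-z^{-1})\bigr].
\end{equation}
Thus \eqref{eq:fdi} forces $\Gamma=0$ wherever $R$ changes sign.

\paragraph{Part (a).}
Let $\rho=\rho_0$. For $s\in(s_1,s_2)$, the roots of $\pi_{h_1,s}$ have product $\rho^2$, so they lie on $|z|=\rho$. At such a root, $R$ changes sign as $s$ varies. Different values of $s$ give different roots, so a solution of \eqref{eq:fdi} would have $\Gamma\equiv0$ by analyticity. But $\Gamma=M(1)(1-\rho^{-1})\ne0$ at $\zeta=1$. Hence $\rho_0\notin\mathcal R$, and the proof of (a)$\Rightarrow$(c) in Theorem~\ref{thm:main} gives a spiral of larger radius.

Now let $g$ be quadratic with Hessian $H$, and put $S=\alpha_x\alpha_\lambda A^\tp A$. An eigenvalue $z$ of the iteration satisfies $z\ne1$, since the fixed point is unique. The primal part $y$ of an eigenvector is nonzero and satisfies
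\[
\bigl[(z-1)^2I+(z-1)H+zS\bigr]y=0.
\]
If $z$ is not real, taking the inner product with $y$ gives $|z|^2=1-y^*Hy/\|y\|^2\le\rho_0^2$. Suppose that $z$ is real with $|z|>\rho_0$. Then $Hy=H'y$, where $H'=(1-z)I+\frac z{1-z}S$ is symmetric and, by the definition of $\rho_0$, has no eigenvalue in $[h_1,h_2]$. With $c=(h_1+h_2)/2$, we get the contradiction
\[
\|(H-cI)y\|\le\tfrac\Delta2\|y\|<\|(H'-cI)y\|.
\]

\paragraph{Part (b).}
Let $\zeta_0=e^{\mathrm i\omega_0}$ with $\omega_0=\pi-\delta$. As $\delta\downarrow0$, the quantity $\Re[(1-\zeta_0^j)(1-\bar\zeta_0)]$ tends to $4$ for odd $j$, and equals $j(j-1)\delta^2+O(\delta^4)$ for even $j$. Fix a small $\delta>0$, with $\delta/\pi$ irrational, for which it is positive whenever $0<|j|<\ell$.

For $\rho$ close to $1$, choose the step sizes so that $h_1=1-\rho^2$ and $s_1=s_2=|1-\rho\zeta_0|^2$. The roots of $\pi_{h_1,s_1}$ are $\rho\zeta_0^{\pm1}$, and those of $\pi_{h_2,s_1}$ are nonreal. Hence $\rho_0=\rho$ by \eqref{eq:jury}. The function $R=2\rho(\cos\omega-\cos\omega_0)$ changes sign at $\omega_0$, so \eqref{eq:fdi} requires $\Gamma(\zeta_0)=0$. However, the symbol of any element of $\M_\rho^\ell$ has the form
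\[
M(\zeta)=M(1)+\sum_{0<|j|<\ell}|M_j|(1-\zeta^j),\qquad M(1)>0,
\]
and every such symbol has $\Gamma(\zeta_0)>0$ once $\rho$ is close to $1$. The LMI with lifting dimension $\ell$ is therefore infeasible at $\rho$.

It remains to show that $\rho$ is valid. The powers of $\zeta_0$ are dense in $\T$, so there is a fixed $j\ge1$ with $\Re[\zeta_0^j(1-\bar\zeta_0)]>\Re[1-\bar\zeta_0]>0$. For $\rho$ close to $1$, we can thus choose $M=1-\eta\zeta^j$ with $\Gamma(\zeta_0)=0$ and $0<\eta\le\eta_0<1$, where $\eta_0$ is independent of $\rho$. Then $\Re M\ge1-\eta_0$, and $M\in\M_\rho$ once $\rho^j\ge\eta_0$.

Since $\Gamma$ is a polynomial in $\cos\omega$ with bounded degree and coefficients, $|\Gamma|\le c|R|$ for a constant $c$ independent of $\rho$. As $\Delta\to0$ when $\rho\to1$, \eqref{eq:RG} gives $F_M(\cdot,s_1)\ge0$ for $\rho$ close to $1$. For $s=0$,
\[
F_M=|z-\rho^2|^2\Re M+\Delta\Re\bigl[M\cdot(\bar z-\rho^2)\bigr].
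\]
Here $|z-\rho^2|^2\ge2\rho^3(1-\cos\omega)$. Also $\Re[M\cdot(\bar z-\rho^2)]\ge\Re[M\cdot(\bar z-\rho)]\ge-c'(1-\cos\omega)$, because the middle expression is a polynomial in $\cos\omega$ with bounded degree and coefficients that vanishes at $\omega=0$. So \eqref{eq:fdi} holds for $\rho$ close to $1$, and Proposition~\ref{prop:obj}(a) gives $\rho_\star=\rho$.\qed

\end{document}
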